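# SHARP WIDTH THRESHOLDS FOR ReLU NETWORKS WITH A SHARED FIRST LAYER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With a large, unbalanced initialization, a two-layer ReLU network with $n$ outputs is known to fit $N$ samples at width $\widetilde\Omega(Nn/\lambda)$, where $\lambda$ is the smallest eigenvalue of the limiting neural tangent kernel (NTK). This is also what $n$ separate scalar networks would use. We ask how many neurons an output really costs when the first layer is shared, and we answer for every dataset. The random ReLU gates treat the output layer no worse than an erasure channel that keeps each neuron with probability $1/\rho$, where $\rho$ is a dimension ratio determined by the inputs. Training in the NTK regime therefore has a sharp threshold at width $(1+o(1))\rho n$ as soon as $n\gg\log N$. No output layer does better, and separate networks can need a logarithmic factor more. At every width, the expected relative loss left on shuffled responses is a piecewise linear function of the width per output, up to an error of $1/(2\sqrt n)$. For almost every incoherent dataset in high dimension $d$, we find $\rho=(1+o(1))\max\{2,N/d\}$. Finally, we prove an Eckart–Young theorem for these networks: a sketched output layer with power iterations is asymptotically optimal at every width.

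## 1 INTRODUCTION

The width required for provable training of ReLU networks has decreased steadily (Du et al., 2018; Munteanu et al., 2022). The paper *Convergence of Near-Linear Width ReLU Networks with Unbalanced Initialization*, cited below as [UI], reaches $\widetilde\Omega(Nn/\lambda)$ for $n$ outputs that share a hidden layer. It also replaces $n$ by the rank of the responses, up to their squared condition number, by sketching the output layer.

In that analysis, sharing is an obstacle. It turns the empirical kernel into a sum of Kronecker products, and the resulting bound is $n$ times the scalar one. This leaves a basic question open: *how many neurons does one output cost, and does sharing lower the price?*

We answer by viewing the output layer as the generator matrix of a code. Each neuron sees one linear combination of the outputs, through a random map that loses part of the sample space. We show that these partial losses are no worse than erasing some neurons and giving the others a complete view. A good erasure code is then a good output layer, while separate networks correspond to a repetition code.

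Our contributions are the following.

- **A sharp threshold for every dataset.** Width $\rho(\sqrt n+\sqrt{\log(Nn/\delta)})^2$ suffices for every output layer in general position. Width $\rho(\sqrt n-\sqrt{\log(1/\delta)})_+^2$ fails for every output layer (Theorems 3.1 and 3.2).
- **The loss and the rate.** We determine the loss left at every width, with an error independent of $N$ and $d$ (Theorem 3.3). Above the threshold, the iteration count does not grow with $n$ (Theorem 3.4).
- **The value of the threshold.** For almost every incoherent dataset it is $(1+o(1))\max\{2n,Nn/d\}$. This covers uniformly random inputs with $N=e^{o(d)}$ (Theorem 3.5).
- **Optimal sketching.** For responses of rank $r$ the threshold is $\rho r$, whatever their condition number. For an arbitrary spectrum, we identify the best achievable loss and a sketch that approaches it (Theorems 4.1 and 4.2).

Table 1: Guarantees for Nesterov's accelerated gradient. Here $\kappa$ is the NTK condition number and $\rho\le\ell\le N/\lambda$. Logarithms in the iteration counts are omitted. Our rows assume $n\gg\log N$ (or $r\gg\log N$) and a fixed $\xi>0$, and they use larger initial scales than [UI].

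| Result | Output layer | Width | Iterations | Matching lower bound |
|---|---|---|---|---|
| [UI] | Gaussian | $\widetilde\Omega(Nn/\lambda)$ | $\sqrt{n\kappa}$ | – |
| Theorem 3.4(a) | Gaussian | $(1+\xi)\ell n$ | $\sqrt\kappa$ | – |
| Theorems 3.2, 3.4(b) | Gaussian | $(1+\xi)\rho n$ | independent of $n$ | every dataset |
| [UI] | sketch | $\widetilde\Omega(Nr\kappa(Y)^2/\lambda)$ | $\sqrt{r\kappa}\,\kappa(Y)$ | – |
| Theorem 4.1 | sketch | $(1+\xi)\rho r$ | $O_{X,\xi}(\kappa(Y))$ | every dataset |

### 1.1 ADDITIONAL RELATED WORKS

**Width and NTK eigenvalues.** For scalar outputs, matrix Chernoff bounds give a well-conditioned kernel at width $\widetilde O(\|X\|^2/\lambda)$ (Karhadkar et al., 2024). Lemma 3.6 of [UI] is the vector analogue. For spherical data with $N$ polynomial in $d$, Montanari & Zhong (2022) reach $N/d$ up to logarithms. These results do not locate the threshold of a given dataset.

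**Kronecker sums with few samples.** With $N$ fixed and $m,n\to\infty$, our kernel is a block Wishart matrix, whose limiting spectral edges have variational formulas (Parmaksiz & van Handel, 2025; Montanari & Saeed, 2026). In coding theory, Levi et al. (2025) show that a dimension count of the same kind as $\rho$ governs subspace constraints on random linear codes; see also Brakensiek et al. (2025). Translated to networks, both lines of work concern widths much larger than $N$. Our threshold needs only $n\gg\log N$, and it holds for each fixed output layer in general position.

**Borrowed techniques.** Replacing channels one at a time is the classical way to tensorize a channel comparison (Körner & Marton, 1977; Polyanskiy & Wu, 2017). For $n=1$, our upper bound is a sampling bound of the type known for polymatroids (Călinescu et al., 2009). Lemma 3.8 is a scaling argument of Brascamp–Lieb type (Bennett et al., 2008). Lemma 3.9 is in the spirit of Haagerup & Thorbjørnsen (1999), and its proof uses the creation–annihilation method of Bandeira et al. (2026). Using generic inputs to control the rank of a gated Jacobian goes back at least to Soudry & Carmon (2016). Power iterations for sketches are standard (Halko et al., 2011).

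## 2 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\kappa(\cdot)$ for the condition number, and $C,c$ for positive absolute constants. A matrix with $n$ rows is in *general position* if every set of at most $n$ of its columns is linearly independent.

The inputs are $X=(x_1,\dots,x_N)\in\mathbb R^{d\times N}$, the responses are $Y\in\mathbb R^{n\times N}$, and the loss is
$$\mathcal L(V,W)=\tfrac12\|Y-V\sigma(W^\top X)\|_F^2,\qquad\sigma(\cdot)=\max(\cdot,0).$$

**Assumption 2.1.** The inputs are unit vectors, and no two are parallel.

We use the coupled initialization of [UI] with a general output layer $U=(u_1,\dots,u_m)\in\mathbb R^{n\times m}$:
$$V_0=c_1(U,-U),\qquad W_0=c_2(\Psi,\Psi).$$
Here $\Psi=(\psi_1,\dots,\psi_m)\in\mathbb R^{d\times m}$ is standard Gaussian. We call $m$ the width, so the network has $2m$ neurons. The choices in [UI] are $U=\Phi$ and $U=Y\Phi$, where $\Phi$ denotes an independent standard Gaussian matrix of the appropriate size.

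### 2.1 LIMITING AND EMPIRICAL KERNELS

Put $D_w=\operatorname{diag}(\mathbb 1[X^\top w\ge0])$, $A_w=XD_w$ and $A_i=A_{\psi_i}$. Throughout, $w\sim\mathcal N(0,I_d)$. The limiting NTK is $\overline K=\mathbb E A_w^\top A_w$. Its smallest eigenvalue $\lambda$ is positive (Du et al., 2018), and $\kappa=\kappa(\overline K)$. The empirical NTK at initialization is $2c_1^2K$, where
$$K=\sum_{i=1}^mA_i^\top A_i\otimes u_iu_i^\top,\qquad\ker K=\{\operatorname{vec}R:\ R\in\mathbb R^{n\times N},\ A_iR^\top u_i=0\ \ \forall i\}.\tag{1}$$
Let $\Pi$ be the orthogonal projection onto $\ker K$. The *plateau loss* is $\mathcal L_\star=\frac12\|\Pi\operatorname{vec}Y\|^2$, and the initial loss is $\mathcal L_0=\frac12\|Y\|_F^2$.

### 2.2 GRADIENT DESCENT AND NESTEROV'S ACCELERATION

Both layers $\theta=(V,W)$ are trained. With $\theta_{-1}=\theta_0$ and $\eta=1/(2c_1^2\|K\|)$, the update is
$$\theta_{t+1}=(1+\beta)(\theta_t-\eta\nabla\mathcal L(\theta_t))-\beta(\theta_{t-1}-\eta\nabla\mathcal L(\theta_{t-1})).$$
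Gradient descent (GD) has $\beta=0$. Nesterov's accelerated gradient (NAG) has $\beta=(\sqrt{\kappa_0}-1)/(\sqrt{\kappa_0}+1)$, where $\kappa_0=\kappa(K)$. The following lazy-training statement (cf. Chizat et al., 2019) is proved in Appendix F.

**Proposition 2.2** (Dynamics). *Fix $U,\Psi$ with $K\ne0$ and $\gamma:=\min_{i,j}|\psi_i^\top x_j|>0$.*

*(a) Suppose that $K\succ0$ and*
$$c_1c_2\ge\frac{C\kappa_0^3\|Y\|_F}{\gamma\|K\|^{1/2}},\qquad\frac{c_1}{c_2}\ge\frac{C\kappa_0^3\|X\|\|\Psi\|_F}{\|K\|^{1/2}}.\tag{2}$$
*Then for every $\epsilon\in(0,1)$, GD reaches loss $\epsilon\mathcal L_0$ in $O(\kappa_0\log(2\kappa_0/\epsilon))$ steps, and NAG does so in $O(\sqrt{\kappa_0}\log(2\kappa_0/\epsilon))$ steps.*

*(b) For fixed $\beta$ and $t$, as $c_1c_2\to\infty$ and $c_1/c_2\to\infty$, the loss $\mathcal L(\theta_t)$ has a limit that is at least $\mathcal L_\star$. For GD, these limits tend to $\mathcal L_\star$ as $t\to\infty$.*

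A union bound gives $\gamma\ge\delta/(mN)$ with probability at least $1-\delta$. The theorems of [UI] give one rate for all sufficiently large and unbalanced scales. By Proposition 2.2, such a guarantee holds for all $Y$ if $K\succ0$, and it fails for almost all $Y$ otherwise. This is the threshold that we determine.

## 3 RESULTS FOR GENERAL VECTOR RESPONSES

For a subspace $S\subseteq\mathbb R^N$, let $f(S)=\mathbb E\dim(A_wS)$. This is the mean number of dimensions of $S$ that one neuron sees. Define the *cost per output* and the *deficiency curve* by
$$\rho=\max_{S\ne0}\frac{\dim S}{f(S)},\qquad\Delta(\alpha)=\frac1N\max_S\big(\dim S-\alpha f(S)\big).\tag{3}$$
There are finitely many gate patterns, so $f$ takes finitely many values. Hence $\Delta$ is convex and piecewise linear. It starts at $\Delta(0)=1$ and vanishes exactly on $[\rho,\infty)$. We also use the leverage $\ell=\operatorname{ess\,sup}_w\|A_w\overline K^{-1/2}\|^2$.

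**Theorem 3.1** (Erasure comparison). *Fix any $U$ and any $\alpha\ge1$. Let $U_T$ be obtained by keeping each column of $U$ independently with probability $1/\alpha$. Then*
$$n\,\Delta(m/n)\ \le\ \frac1N\,\mathbb E\dim\ker K\ \le\ \mathbb E\,[n-\operatorname{rank}U_T]+\frac m\alpha\Delta(\alpha).$$

At $\alpha=\rho$ the last term vanishes, and the dataset enters the upper bound only through the erasure probability $1-1/\rho$.

**Theorem 3.2** (Sharp threshold). *Let $\delta\in(0,1)$.*

*(a) If $U$ is fixed and in general position, and*
$$m\ge\rho\big(\sqrt n+\sqrt{\log(Nn/\delta)}\big)^2,$$
*then $K\succ0$ with probability at least $1-\delta$. On that event, GD and NAG converge linearly for every $Y$ under* (2).

*(b) If*
$$m\le\rho\big(\sqrt n-\sqrt{\log(1/\delta)}\big)_+^2,$$
*then with probability at least $1-\delta$, the kernel $K$ is singular for all $U$ simultaneously.*

A Gaussian output layer is almost surely in general position. For $n\gg\log N$ it is thus optimal to first order, even against output layers chosen after seeing the hidden weights.

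To describe narrower networks, call the responses *shuffled* if $Y=Y_0O$. Here $Y_0\ne0$ is arbitrary, and $O$ is a uniformly random signed permutation matrix, independent of $\Psi$ and $\Phi$.

**Theorem 3.3** (Loss at every width). *For $U=\Phi$, shuffled responses, and all $m,n\ge1$,*
$$\Delta(m/n)\le\frac{\mathbb E\mathcal L_\star}{\mathcal L_0}\le\Delta(m/n)+\frac1{2\sqrt n}.$$

Invertibility alone gives no rate, so we next bound $\kappa_0$.

**Theorem 3.4** (Rates). *Let $U=\Phi$, $\xi>0$ and $n_\delta=(\sqrt n+21\sqrt{\log(12Nn/\delta)})^2$. Each of the following holds with probability at least $1-\delta$.*

*(a) If $m\ge(1+\xi)^2\ell\,n_\delta$, then $\kappa_0\le(1+2/\xi)^2\kappa$.*

*(b) If $m\ge(1+\xi)^2\rho\,n_\delta$, then $\kappa_0\le\kappa_{X,\xi}$, a finite number depending only on $X$ and $\xi$.*

The bound in [UI] is $\kappa_0=O(n\kappa)$, and its factor $n$ is suggested there to be necessary. Part (a) removes that factor.

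**Theorem 3.5** (The cost of an output). *Put $\rho_0=\max\{2,N/d\}$ and $\mu=\max_{j\ne l}|x_j^\top x_l|$.*

*(a) Always $\rho_0\le\rho\le\ell\le\|X\|^2/\lambda$. For linearly independent inputs, $\rho=2$.*

*(b) For almost every $X$, and every integer $h\ge13$ with $\mu\le h^{-4}$ and $d\ge h^3$,*
$$\rho\le\frac{\rho_0}{1-12/h}.$$

Uniform inputs on the sphere have $\mu\to0$ in probability when $d\to\infty$ and $\log N=o(d)$. For $n\gg\log N$, their threshold is therefore
$$m=(1+o(1))\max\{2n,\ Nn/d\}.$$
Only two obstructions remain. Each sample needs $n$ active neurons, and the $md$ tangent directions must cover $Nn$ equations.

**Remark 3.6** (What sharing saves). Separate networks correspond to a matrix $U$ with $m/n$ copies of each coordinate vector. Theorem 3.1 bounds their failure probability by $Nn(1-1/\rho)^{m/n}$, so sharing saves at most a factor $O(\log(Nn))$. This saving occurs. For orthonormal inputs, separate networks have an invertible kernel with probability exactly $(1-2^{-m/n})^{Nn}$. They need width about $n\log_2(Nn)$, whereas a shared layer needs about $2n$ when $n\gg\log N$.

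**Remark 3.7** (Fast rates at the threshold). We have $\ell\le1+\|X\|^2/\nu$, where $\nu$ is the smallest eigenvalue of the entrywise square of $X^\top X$ (Appendix D.1). Take uniform inputs with $d\ll N\le d^{2-c}$. Then $\|X\|^2=(1+o(1))N/d$ and $\nu\to1$ in probability (Ghorbani et al., 2021). Thus $\ell=(1+o(1))\rho$, and the $\sqrt\kappa$ rate holds at any fixed factor above the threshold.

### 3.1 PROOF OVERVIEW FOR GENERAL RESPONSES

#### 3.1.1 EXCHANGING ONE NEURON

Consider the residuals $R$ that all neurons except the $i$-th fail to see. Their images $R^\top u_i$ form a subspace $S$ that is independent of $\psi_i$. Neuron $i$ removes $\dim(A_iS)$ dimensions from the null space, which is at least $\dim S/\rho$ on average. A neuron that sees everything with probability $1/\rho$, and nothing otherwise, removes exactly $\dim S/\rho$ on average. Exchanging the neurons one by one proves Theorem 3.1, from which Theorems 3.2 and 3.3 follow (Appendix B).

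#### 3.1.2 FROM DIMENSIONS TO EIGENVALUES

We change the inner product on $\mathbb R^N$ so that the dimension condition becomes a spectral one.

**Lemma 3.8** (Scaling). *For each $0<p<1/\rho$, there are a matrix $M\succ0$ and matrices $C_w$ such that, almost surely,*
$$0\preceq C_w\preceq I,\qquad C_w\preceq M^{1/2}A_w^\top A_wM^{1/2},\qquad\mathbb EC_w=pI.$$

**Lemma 3.9** (Spectrum). *Let $C_1,\dots,C_m$ be i.i.d. $N\times N$ matrices with $0\preceq C_i\preceq I$ and $\mathbb EC_i=pI$. Let $\phi_i\sim\mathcal N(0,I_n)$ be independent of them and of each other. Suppose that $t\ge1$ and $\sqrt{pm}\ge\sqrt n+21\sqrt t$. With probability at least $1-6Nne^{-t}$, every eigenvalue $x$ of $\sum_iC_i\otimes\phi_i\phi_i^\top$ satisfies*
$$|\sqrt x-\sqrt{pm}|\le\sqrt n+21\sqrt t.$$

These two lemmas give Theorem 3.4 (Appendix C).

#### 3.1.3 COMPUTING THE COST

For generic inputs, we may keep the gates and replace $X$ by a block diagonal matrix with short blocks. Within a block, we reflect $w$ across the hyperplane of one input. Incoherence ensures that many such reflections flip a single gate. Since reflections preserve the Gaussian measure, flips that raise $\dim(A_wS)$ must balance flips that lower it. This balance forces the dimension to be large (Appendix D).

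## 4 RESULTS FOR LOW-RANK RESPONSES

Theorem 3.3 holds even when $Y_0$ has rank one. An isotropic output layer therefore gains nothing from low rank, while the sketch of [UI] does.

**Theorem 4.1** (Exact low rank). *Let $U=Y\Phi$ and $r=\operatorname{rank}Y$. Training reduces to a network with $r$ outputs. Theorems 3.2 and 3.4 hold for its kernel with $r$ in place of $n$, and with the bounds on $\kappa_0$ multiplied by $\kappa(Y)^2=\sigma_1(Y)^2/\sigma_r(Y)^2$.*

We now allow any spectrum $\sigma_1\ge\dots\ge\sigma_n\ge\sigma_{n+1}=0$ of $Y$. Let $z(m,a)=\frac1N\mathbb E\dim\ker K$ for a Gaussian output layer with $a$ rows. Theorem 3.3 and its proof give
$$a\Delta(m/a)\le z(m,a)\le a\Delta(m/a)+\sqrt a/2.$$

**Theorem 4.2** (Optimal output layer). *Let the responses be shuffled, and define*
$$\mathcal L_{\rm opt}=\frac12\sum_{a=1}^n(\sigma_a^2-\sigma_{a+1}^2)\,z(m,a).$$
*Whenever $(U,\Psi)$ is independent of the shuffle, $\mathbb E\mathcal L_\star\ge\mathcal L_{\rm opt}$. The sketch $U=(YY^\top)^qY\Phi$ has this independence, and it satisfies $\mathbb E\mathcal L_\star\to\mathcal L_{\rm opt}$ as $q\to\infty$. Moreover, with $B\sim\operatorname{Bin}(m,1/\rho)$,*
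$$\frac12\sum_{a>\lceil m/\rho_0\rceil}\sigma_a^2\ \le\ \mathcal L_{\rm opt}\ \le\ \frac12\,\mathbb E\sum_{a>B}\sigma_a^2.\tag{4}$$

On incoherent data, the best network of width $m$ thus matches a truncated singular value decomposition of rank about $m/\rho$. The sketch achieves this without knowing $\rho$ or choosing a rank.

### 4.1 PROOF OVERVIEW FOR LOW-RANK RESPONSES

The expected plateau loss is a nonnegative combination of $n$ quantities. The $a$-th measures how much of the top $a$ singular directions the network misses. Each has a lower bound given by a generic rank. Power iterations put the singular directions on widely separated scales, which attains all these bounds at once in the limit. Appendix E has the details.

## 5 CONCLUSION AND FUTURE DIRECTIONS

In the unbalanced NTK regime, each output costs $\rho$ units of width, and any output layer in general position attains this price. The same dimension count governs the loss of narrower networks and the best possible sketch.

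The results have limits. The scales in (2) are larger than those of [UI], and they prevent all gate changes. Below the threshold, the output layer may still reduce the loss on a slower time scale, which we do not analyze. When $\rho n\gg N$, the random feature scaling of Nguyen (2021) can need fewer neurons. Finally, $\kappa_{X,\xi}$ is not explicit. It would be interesting to know whether $\rho$ still governs training at scales where many gates move.

## A PROBABILITY TOOLS

**Proposition A.1** (Chernoff). *Let $Z$ be a sum of independent $N\times N$ matrices lying between $0$ and $I$, with $\mathbb EZ=bI$. For $s\ge0$, each of the events $\lambda_{\max}(Z)^{1/2}\ge\sqrt b+s$ and $\lambda_{\min}(Z)^{1/2}\le\sqrt b-s$ has probability at most $Ne^{-s^2}$.*

*Proof.* Theorem 1.1 of Tropp (2012) bounds the tail at level $x$ by $N\exp(-(x\log(x/b)-x+b))$. Since $\log(x/b)\ge2(1-\sqrt{b/x})$, the quantity in the exponent is at least $(\sqrt x-\sqrt b)^2$. ∎

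## B PROOF FOR THE THRESHOLD

Sections B.1 and B.2 use only that the $A_i$ are i.i.d. matrices with $N$ columns, finite support and $\rho<\infty$. Appendix D needs them in this generality.

### B.1 PROOF OF THEOREM 3.1

Fix a subspace $S$. The matrices $R$ with rows in $S$ form a space of dimension $n\dim S$. On this space, the condition $A_iR^\top u_i=0$ has rank at most $\dim(A_iS)$. Hence, for every $U$,
$$\dim\ker K\ge n\dim S-\sum_i\dim(A_iS).\tag{5}$$
Taking expectations and maximizing over $S$ gives the lower bound.

For the upper bound, let $b_1,\dots,b_m$ be Bernoulli$(1/\alpha)$ variables, independent of each other and of $\Psi$. Let $Z_k$ be the space of matrices $R$ such that
$$b_iR^\top u_i=0\quad(i\le k),\qquad A_iR^\top u_i=0\quad(i>k).$$
Then $\dim Z_0=\dim\ker K$ and $\dim Z_m=N(n-\operatorname{rank}U_T)$, where $T=\{i:b_i=1\}$.

Let $Z'$ be the space defined by the constraints of $Z_k$ with $i\ne k$, and put $S=\{R^\top u_k:R\in Z'\}$. Both are independent of $(A_k,b_k)$. By rank–nullity,
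$$\dim Z_{k-1}=\dim Z'-\dim(A_kS),\qquad\dim Z_k=\dim Z'-b_k\dim S.$$
Conditioning on $Z'$ and using (3), we obtain
$$\mathbb E[\dim Z_{k-1}-\dim Z_k]=\mathbb E\Big[\frac{\dim S}\alpha-f(S)\Big]\le\frac{N\Delta(\alpha)}\alpha.$$
Summing over $k$ completes the proof. ∎

### B.2 PROOF OF THEOREM 3.2

(a) General position gives $\operatorname{rank}U_T=\min\{n,|T|\}$. By Theorem 3.1 with $\alpha=\rho$ and the scalar case of Proposition A.1,
$$\mathbb P(K\text{ singular})\le\mathbb E\dim\ker K\le Nn\,\mathbb P(|T|<n)\le Nn\,e^{-(\sqrt{m/\rho}-\sqrt n)^2}\le\delta.$$
Convergence follows from Proposition 2.2.

(b) Let $S$ attain $\rho$. The variables $\dim(A_iS)/\dim S$ are independent, lie in $[0,1]$, and have mean $1/\rho$. By (5), if some $U$ makes $K$ invertible, their sum is at least $n$. This has probability at most $e^{-(\sqrt n-\sqrt{m/\rho})^2}\le\delta$. ∎

### B.3 PROOF OF THEOREM 3.3

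Put $\Sigma=YY^\top=Y_0Y_0^\top$. Averaging over the shuffle gives $\mathbb E[\operatorname{vec}Y(\operatorname{vec}Y)^\top]=\frac1NI_N\otimes\Sigma$. So whenever $K$ is independent of the shuffle,
$$\mathbb E\mathcal L_\star=\frac1{2N}\mathbb E\operatorname{tr}[\Pi(I_N\otimes\Sigma)].\tag{6}$$
By rotation invariance of $\Phi$, we may replace $\Sigma$ by $(\operatorname{tr}\Sigma/n)I_n$. Thus $\mathbb E\mathcal L_\star/\mathcal L_0=z(m,n)/n$, and the lower bound follows from Theorem 3.1.

If $m\ge n$, apply Theorem 3.1 with $\alpha=m/n$. Then $|T|$ has mean $n$ and variance at most $n$, so
$$\mathbb E(n-|T|)_+=\tfrac12\mathbb E\big||T|-n\big|\le\sqrt n/2.$$
This gives the upper bound. If $m<n$, the $u_i$ are linearly independent and $\operatorname{rank}K=\sum_i\operatorname{rank}A_i$. Therefore $z(m,n)=n-mf(\mathbb R^N)/N\le n\Delta(m/n)$. ∎

## C PROOF FOR THE RATES

### C.1 PROOF OF LEMMA 3.8

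On positive definite matrices, consider
$$\Theta(M)=\mathbb E\log\det(I+A_wMA_w^\top)-p\log\det M.$$
We first show that $\Theta$ attains its infimum. Take a minimizing sequence, with eigenvalues $s_1\ge\dots\ge s_N$ and orthonormal eigenvectors $e_j$. After passing to a subsequence, $e_j\to\bar e_j$ for all $j$.

For each of the finitely many values $A$ of $A_w$, let $I_A$ be the set of $j$ with $A\bar e_j\notin\operatorname{span}(A\bar e_1,\dots,A\bar e_{j-1})$. The vectors $A\bar e_j$ with $j\in I_A$ are linearly independent. So, far enough along the sequence, all subfamilies of $(Ae_j)_{j\in I_A}$ have Gram determinant at least some fixed $\epsilon_0\in(0,1]$. By Cauchy–Binet,
$$\det(I+AMA^\top)=\sum_{J\subseteq[N]}\det\operatorname{Gram}(Ae_j:j\in J)\prod_{j\in J}s_j\ \ge\ \epsilon_0\prod_{j\in I_A}\max\{1,s_j\}.$$
Also, $\mathbb E|I_{A_w}\cap[j]|=f(\operatorname{span}(\bar e_1,\dots,\bar e_j))\ge j/\rho$. The sequence $\log_+s_j$ is nonnegative and nonincreasing, so summation by parts gives
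$$\Theta(M)\ge\log\epsilon_0+(1/\rho-p)\sum_j\log_+s_j+p\sum_j\log_+(1/s_j).$$
The eigenvalues therefore stay in a compact subset of $(0,\infty)$, and a minimizer $M$ exists.

Put $G_w=A_wM^{1/2}$ and $C_w=G_w^\top(I+G_wG_w^\top)^{-1}G_w$. Then $0\preceq C_w\preceq I$ and $C_w\preceq G_w^\top G_w$. The derivative of $\Theta$ in the direction $M^{1/2}EM^{1/2}$ is $\operatorname{tr}[(\mathbb EC_w-pI)E]$. It vanishes for all symmetric $E$, so $\mathbb EC_w=pI$. ∎

### C.2 PROOF OF LEMMA 3.9

By Proposition A.1, except with probability $2Ne^{-t}$, the square roots of the eigenvalues of $\sum_iC_i$ lie within $\sqrt t$ of $\sqrt{pm}$. Condition on such $C_i$. Set
$$H=\sum_iC_i\otimes\phi_i\phi_i^\top,\qquad k=\lceil\sqrt{nt}+t\rceil,\qquad D=2k\le2\sqrt{nt}+4t.$$

**Step 1: polynomial test vectors.** In this step, norms and inner products include the expectation over the Gaussians $\phi_{ia}$. The derivative $\partial_{ia}$ has adjoint $\partial_{ia}^*=\phi_{ia}-\partial_{ia}$, and $[\partial_{ia},\partial_{jb}^*]=\delta_{ij}\delta_{ab}$. By Hermite expansion, a polynomial $y$ of degree at most $D$ satisfies $\sum_{i,a}\|\partial_{ia}y\|^2\le D\|y\|^2$.

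Let $y=(y_a)_{a\le n}$ consist of $\mathbb R^N$-valued polynomials of degree at most $D$, with $\|y\|=1$. Then $\langle y,Hy\rangle=\|Py+Qy\|^2$, where
$$(Py)_i=C_i^{1/2}\sum_a\partial_{ia}^*y_a,\qquad(Qy)_i=C_i^{1/2}\sum_a\partial_{ia}y_a.$$
The commutation relation gives
$$\|Py\|^2=\sum_a\Big\langle y_a,\sum_iC_iy_a\Big\rangle+\sum_{i,a,b}\langle\partial_{ib}y_a,C_i\partial_{ia}y_b\rangle.$$
By Cauchy–Schwarz, the last sum has absolute value at most $D$. The square root of the first sum is within $\sqrt t$ of $\sqrt{pm}$, and is therefore at least $\sqrt n+\sqrt t$. Since $D/(\sqrt n+\sqrt t)\le4\sqrt t$, we get $\big|\|Py\|-\sqrt{pm}\big|\le5\sqrt t$.

Next put $v_i=\sum_a\partial_{ia}y_a$. Then $\|v\|^2=\sum_a\langle y_a,\sum_i\partial_{ia}^*v_i\rangle$, and
$$\sum_a\Big\|\sum_i\partial_{ia}^*v_i\Big\|^2=n\|v\|^2+\sum_{a,i,j}\langle\partial_{ja}v_i,\partial_{ia}v_j\rangle\le(n+D)\|v\|^2.$$
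Hence $\|Qy\|\le\|v\|\le\sqrt{n+D}\le\sqrt n+2\sqrt t$. With $g=\sqrt n+7\sqrt t$ and $s_\pm=\sqrt{pm}\pm g$, we conclude that
$$s_-^2\le\langle y,Hy\rangle\le s_+^2.\tag{7}$$

**Step 2: eigenvalues.** Let $H_D$ be the compression of multiplication by $H$ to polynomial vectors of degree at most $D$. By (7), its spectrum lies in $[s_-^2,s_+^2]$. Let $\mathcal T$ be the Chebyshev polynomial of degree $k$, rescaled to this interval.

The entries of $H$ have degree two, so $\mathcal T(H)e=\mathcal T(H_D)e$ for every constant vector $e$. Summing over an orthonormal basis gives $\mathbb E\operatorname{tr}\mathcal T(H)^2\le Nn$.

Put $\tau=14\sqrt t$, so that $s_-\ge\tau$. If $|\sqrt x-\sqrt{pm}|>g+\tau$, then $x$ is at distance at least $s_-\tau$ from the interval. Relative to the length of the interval, this distance is at least
$$\frac{s_-\tau}{4g(s_-+g)}\ge\frac{\tau^2}{(2g+\tau)^2}\ge\frac{u^2}4,\qquad u:=\frac{\sqrt t}{\sqrt n+\sqrt t}.$$
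The standard bound $T_k(1+2\varepsilon)\ge\frac12(1+2\sqrt\varepsilon)^k$ now gives $|\mathcal T(x)|\ge\frac12(1+u)^k\ge2^{uk-1}\ge2^{t-1}$. By Markov's inequality, such an eigenvalue exists with probability at most $4Nn\,4^{-t}$. Adding the two failure probabilities proves the lemma. ∎

### C.3 PROOF OF THEOREM 3.4

Take $t=\log(12Nn/\delta)$.

(a) Apply Lemma 3.9 with $C_i=\ell^{-1}\overline K^{-1/2}A_i^\top A_i\overline K^{-1/2}$ and $p=1/\ell$. It places $K$ between the two matrices $m(1\pm\frac1{1+\xi})^2\,\overline K\otimes I_n$, which gives the claim.

(b) Apply Lemmas 3.8 and 3.9 with $p=1/((1+\xi)\rho)$. They give
$$\lambda_{\min}(K)\ge pm\big(1-(1+\xi)^{-1/2}\big)^2/\|M\|,$$
where $M$ depends only on $X$ and $\xi$. Lemma 3.9 with scalar $C_i=1$ gives $\|\Phi\|\le2\sqrt m$, so $\|K\|\le\|X\|^2\|\Phi\|^2\le4m\|X\|^2$. The ratio of these two bounds depends only on $X$ and $\xi$. ∎

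## D PROOF FOR THE COST OF AN OUTPUT

### D.1 PROOF OF THEOREM 3.5(a) AND REMARK 3.7

A coordinate line has $f=1/2$, and $f(\mathbb R^N)\le d$. Hence $\rho\ge\rho_0$.

Given $S$, choose a basis matrix $G$ with $G^\top\overline KG=I$. Then $\|A_wG\|^2\le\ell$ and $\mathbb E\|A_wG\|_F^2=\dim S$, so $f(S)\ge\dim S/\ell$. The bound $\ell\le\|X\|^2/\lambda$ is immediate.

Every subspace $S$ projects bijectively onto some set of $\dim S$ coordinates. If $X$ is injective, $\dim(A_wS)$ is at least the number of these coordinates that are active. Thus $f(S)\ge\dim S/2$, and $\rho=2$.

For Remark 3.7, the entries of $\overline K$ are $\frac s4+\frac{s\arcsin s}{2\pi}$ with $s=x_j^\top x_l$. The second term is a power series in degrees at least two, with nonnegative coefficients that sum to $1/4$. By the Schur product theorem, $\overline K\succeq\frac14(X^\top X+\nu I)$. Since $2D_w-I$ is orthogonal, every $a\in\mathbb R^N$ satisfies
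$$\|A_wa\|^2\le\tfrac14(\|Xa\|+\|X\|\|a\|)^2\le(1+\|X\|^2/\nu)\,a^\top\overline Ka.\qquad∎$$

### D.2 ONE BLOCK

**Lemma D.1.** *Let $h\ge13$ be an integer, $k=h^2$ and $\mu\le h^{-4}$. Let $D_w$ hold the gates of a set of $N_0$ inputs, and let $Z\in\mathbb R^{k\times N_0}$ be in general position. Every subspace $S\subseteq\mathbb R^{N_0}$ of dimension $s$ satisfies*
$$\mathbb E\dim(ZD_wS)\ge(1-10/h)\,s\,\min\{1/2,\ k/N_0\}.$$

*Proof.* Put $\varepsilon=1/h$ and $a=2(k-h)$. Let $z_j$ be the columns of $Z$, and let $g_j$ be the rows of a basis matrix of $S$. Choose a set $I$ of $s$ indices whose rows $g_j$ are linearly independent. The dimension in question is the rank $r=r(w)$ of
$$M(w)=\sum_j\mathbb 1[x_j^\top w\ge0]\,z_jg_j^\top.$$
Let $R_j$ be the reflection across $x_j^\perp$. Let $F=F(w)$ be the set of $j\in I$ for which $w$ and $R_jw$ agree on all the other $N_0-1$ gates. The event $\{j\in F\}$ is invariant under $R_j$. On it, almost surely, $M(R_jw)=M(w)\pm z_jg_j^\top$.

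**Step 1: balancing the flips.** Let $n_+$ and $n_-$ count the $j\in F$ whose reflection raises or lowers the rank, respectively. Put
$$F_1=\{j\in F:z_j\in\operatorname{col}M\},\qquad F_2=\{j\in F:g_j\in\operatorname{row}M\}.$$
The rank rises if $j\notin F_1\cup F_2$, and it can fall only if $j\in F_1\cap F_2$. When $r<k$, general position and the choice of $I$ give $|F_1|,|F_2|\le r$. In that case,
$$n_+-n_-\ge|F|-2r,\qquad n_-\le r.$$
Reflections preserve the Gaussian measure, so $\mathbb E[n_+;r=q]=\mathbb E[n_-;r=q+1]$ for every $q$. Fix $b\le k-1$ and sum over $q<b$:
$$\mathbb E[\,|F|-2r;\ r<b\,]\le\mathbb E[n_+-n_-;\ r<b]=\mathbb E[n_-;\ r=b]\le b\,\mathbb P(r=b).$$
On the event $r\ge b$ we have $2b\le2r$. Therefore $\mathbb E\min\{|F|,2b\}\le2\,\mathbb Er+b\,\mathbb P(r=b)$. Averaging over $b=k-h,\dots,k-1$ yields
$$\mathbb E\min\{|F|,a\}\le(2+\varepsilon)\,\mathbb Er.\tag{8}$$

**Step 2: counting the flips.** Put $p=(1-\varepsilon)\min\{1,a/N_0\}$, and choose $\tau$ with $\mathbb P(|x_j^\top w|\le\tau)=p$. We have $\varepsilon\le1-p\le e^{-\tau^2/2}$ and $p\ge\sqrt{2/\pi}\,\tau e^{-\tau^2/2}$. Hence $\tau\le3p/(2\varepsilon)$.

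Let $\zeta$ count the $j\in I$ with $|x_j^\top w|\le\tau$, and let $\zeta'$ count those among them that are not in $F$. Then
$$\min\{|F|,a\}\ge\zeta-\zeta'-(\zeta-a)_+,\qquad\mathbb E\zeta=sp\le(1-\varepsilon)a.$$
If $|x_j^\top w|\le\tau$, then $R_j$ moves each other $x_l^\top w$ by at most $2\mu\tau$. Given $x_j^\top w$, the variable $x_l^\top w$ is Gaussian with variance at least $1-\mu^2$, so its density is at most $1/2$. Hence
$$\mathbb E\zeta'\le sp\cdot2N_0\mu\tau\le sp\cdot3\mu a/\varepsilon\le6\varepsilon sp.$$
A centered interval has the largest Gaussian mass among its translates. So the same conditional law gives
$$\mathbb P\big(|x_l^\top w|\le\tau\ \big|\ x_j^\top w\big)\le p/\sqrt{1-\mu^2}\le(1+\mu^2)p.$$
It follows that $\operatorname{Var}\zeta\le sp+\mu^2s^2p^2\le2sp$. Using $(x-y)_+\le x^2/(4y)$ with $y=\varepsilon a\ge h$, we get
$$\mathbb E(\zeta-a)_+\le\frac{\operatorname{Var}\zeta}{4\varepsilon a}\le\varepsilon sp.$$
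Thus $\mathbb E\min\{|F|,a\}\ge(1-7\varepsilon)sp$. Finally, $p\ge(1-\varepsilon)^2\min\{1,2k/N_0\}$ and $1/(2+\varepsilon)\ge(1-\varepsilon)/2$, so (8) gives the claim. ∎

### D.3 PROOF OF THEOREM 3.5(b)

For each $m,n$, fix a Vandermonde matrix $U$ with distinct nodes. For each tuple $D_1,\dots,D_m$ of diagonal $0/1$ matrices, consider the polynomial
$$Z\in\mathbb R^{d\times N}\ \longmapsto\ \det\sum_iD_iZ^\top ZD_i\otimes u_iu_i^\top.$$
There are countably many such polynomials, and their zero sets are invariant under rescaling columns. So almost every $X$ with unit columns avoids the zeros of all those that are not identically zero. Fix such an $X$. Whenever the kernel formed from some $Z$ and the gates of $X$ is invertible, $K$ is then invertible too.

Put $k=h^2$. Split the inputs into $b=\lfloor d/k\rfloor$ groups, possibly empty, of size at most $\lceil N/b\rceil$. Let $Z$ be block diagonal, with one block of $k$ rows in general position for each group, padded with zero rows. Since $d\ge h^3$, we have $kb\ge(1-1/h)d$, and so
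$$\frac{\lceil N/b\rceil}k\le\frac N{(1-1/h)d}+\frac1{h^2}\le\frac{\rho_0}{1-2/h}.$$
By Lemma D.1, each block has cost (3) at most $\rho_0/(1-12/h)$.

Take any $\alpha$ larger than this number, put $m=\lceil\alpha n\rceil$, and let $n\to\infty$. The kernel formed from $Z$ is block diagonal. By Theorem 3.2(a), all its blocks are invertible with probability tending to one, and hence so is $K$. Theorem 3.2(b) then forces $\rho\le\alpha$. ∎

## E PROOF FOR SKETCHING

### E.1 PROOF OF THEOREM 4.1

The columns of $\nabla_V\mathcal L$ lie in the column space of the residual. By induction, $V_t$ and the residual have their columns in $\operatorname{col}Y$ at all times, as observed in [UI]. In the left singular basis of $Y$, we obtain a network with $r$ outputs and $U=\Lambda\Phi'$. Here $\Lambda=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ and $\Phi'$ is standard Gaussian.

Its kernel is $(I\otimes\Lambda)K'(I\otimes\Lambda)$, where $K'$ is the kernel of $\Phi'$. The two kernels have equal rank, and their condition numbers differ by a factor of at most $\kappa(Y)^2$. ∎

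### E.2 PROOF OF THEOREM 4.2

Work in the left singular basis of $Y_0$. Let $P_a$ project $\mathbb R^N\otimes\mathbb R^n$ onto the first $a$ outputs. By (6),
$$\mathbb E\mathcal L_\star=\frac1{2N}\sum_a(\sigma_a^2-\sigma_{a+1}^2)\,\mathbb E\operatorname{tr}(\Pi P_a).\tag{9}$$

**Lower bound.** Put $\mathcal C=\operatorname{col}K=\sum_i\operatorname{row}(A_i)\otimes u_i$. The matrix $P_a(I-\Pi)P_a$ is a contraction of rank $\dim P_a\mathcal C$, so
$$\operatorname{tr}(\Pi P_a)\ge Na-\dim P_a\mathcal C.$$
Now $\dim P_a\mathcal C$ is the rank of the kernel formed from the first $a$ rows of $U$. For fixed $\Psi$, the minors of that kernel are polynomials in $U$, so Gaussian rows attain the largest possible rank almost surely. Thus $\mathbb E\operatorname{tr}(\Pi P_a)\ge Nz(m,a)$.

**Attainment.** The matrix $O\Phi$ is standard Gaussian and independent of $O$. So the sketch has the form $U=\Lambda^{2q+1}\Phi'$, with $\Lambda=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ and $\Phi'$ standard Gaussian and independent of $(O,\Psi)$. Then $\mathcal C=(I\otimes\Lambda^{2q+1})\mathcal C'$, where $\mathcal C'$ is the column space of the kernel of $\Phi'$.

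Fix $a$ with $\sigma_a>\sigma_{a+1}$. Choose a subspace $\mathcal E\subseteq\mathcal C'$ that $P_a$ maps bijectively onto $P_a\mathcal C'$. The space $(I\otimes\Lambda^{2q+1})\mathcal E\subseteq\mathcal C$ has the same dimension as $\mathcal E$. Its vectors $x$ satisfy
$$\|(I-P_a)x\|\le C_{\mathcal E}\,(\sigma_{a+1}/\sigma_a)^{2q+1}\|P_ax\|,$$
with $C_{\mathcal E}$ independent of $q$. Hence $\liminf_q\operatorname{tr}[(I-\Pi)P_a]\ge\dim P_a\mathcal C'$. Together with the lower bound and bounded convergence, this gives $\mathbb E\operatorname{tr}(\Pi P_a)\to Nz(m,a)$. Substituting in (9) proves the limit.

**Proof of (4).** Since $f(\mathbb R^N)\le\min\{d,N/2\}=N/\rho_0$, Theorem 3.1 gives
$$(a-m/\rho_0)_+\le z(m,a)\le\mathbb E(a-B)_+.$$
It remains to use the identity $\sum_a(\sigma_a^2-\sigma_{a+1}^2)(a-b)_+=\sum_{a>b}\sigma_a^2$, valid for integers $b\ge0$. ∎

## F PROOF FOR DYNAMICS

We prove Proposition 2.2. Put $L=2c_1^2\|K\|$ and change coordinates to $\vartheta=\sqrt L\,(V-V_0,W-W_0)$, in which the step size is one. No gate changes inside the ball $\mathcal B=\{\|\vartheta\|<\sqrt L\,c_2\gamma\}$.

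Let $p_i,q_i$ be the two components of $\vartheta$ at neuron $i$, let $v_i,w_i$ be its initial weights, and set $A_{m+i}=A_i$. The initial output is zero, so on $\mathcal B$ the output equals
$$\frac1{\sqrt L}\sum_{i\le2m}v_iq_i^\top A_i+\frac1{\sqrt L}\sum_{i\le2m}p_iw_i^\top A_i+\frac1L\sum_{i\le2m}p_iq_i^\top A_i.$$
The first sum is a linear map $J\vartheta$ with $JJ^\top=H:=K/\|K\|$. The derivative of the other two sums has norm at most
$$\|X\|\Big(\frac{\|W_0\|_F}{\sqrt L}+\frac{\|\vartheta\|}L\Big)\le\omega:=\frac{2c_2\|X\|\|\Psi\|_F}{c_1\|K\|^{1/2}},$$
where we used $c_2\gamma\le\|W_0\|_F$.

**Part (b).** In the stated limit, the radius of $\mathcal B$ tends to infinity and $\omega\to0$. By induction, each iterate converges to the corresponding iterate of the linear model $J\vartheta$. The output of that model lies in $\operatorname{col}K$, so its loss is at least $\mathcal L_\star$. Under GD its residual is $-(I-H)^t\operatorname{vec}Y$, which tends to $-\Pi\operatorname{vec}Y$.

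**Part (a).** Let $\chi=\kappa_0$ for GD and $\chi=\sqrt{\kappa_0}$ for NAG. By (2), $\omega\le c\chi^{-3}$ with $c$ as small as we wish. Let $r_t$ be the vectorized residual, $s_t=\vartheta_{t+1}-\vartheta_t$ and $y_t=(r_t,r_{t-1},s_{t-1})$. While the iterates lie in $\mathcal B$,
$$\begin{aligned}s_t&=\beta s_{t-1}-J^\top\big((1+\beta)r_t-\beta r_{t-1}\big)+O(\omega\|y_t\|),\\r_{t+1}&=(I-H)\big((1+\beta)r_t-\beta r_{t-1}\big)+O(\omega\|y_t\|).\end{aligned}$$
The second line uses $r_{t+1}-r_t=Js_t+O(\omega\|s_t\|)$ at times $t$ and $t-1$. We write this system as $y_{t+1}=Ty_t+O(\omega\|y_t\|)$.

In the singular bases of $J$, the matrix $T$ splits into blocks of size at most three and bounded norm. Their eigenvalues are $\beta$ and the roots of
$$x^2-(1+\beta)(1-e)x+\beta(1-e),\qquad e\in[1/\kappa_0,1].$$
For GD the roots are $0$ and $1-e$. For NAG the discriminant is nonpositive, so the roots have modulus $\sqrt{\beta(1-e)}$. In both cases the spectral radius of $T$ is at most $1-1/\chi$. Schur triangularization of the blocks gives
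$$\|T^t\|\le C(t+1)^2\Big(1-\frac1{2\chi}\Big)^t\le C'\chi^2\Big(1-\frac1{4\chi}\Big)^t.$$
Since $\omega\le c\chi^{-3}$, variation of constants and the discrete Grönwall inequality yield
$$\|y_t\|\le C\chi^2\Big(1-\frac1{8\chi}\Big)^t\|Y\|_F.\tag{10}$$

It remains to check that the iterates stay in $\mathcal B$. Suppose that $\vartheta_0,\dots,\vartheta_t\in\mathcal B$. Then (10) holds up to time $t$, and $\|s_j\|\le C\|y_j\|$ for $j\le t$. Summing gives $\|\vartheta_{t+1}\|\le C\chi^3\|Y\|_F$, which is less than the radius of $\mathcal B$ by (2). So (10) holds for all $t$, and the iteration bounds follow. ∎
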